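\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prob}[Th]{Problem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
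\newcommand{\pair}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sign}{sign}

\title{Hidden Parameters of Generalized Regression:\\
A Characterization of Support Vector Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The $\nu$-\emph{Support Vector Regression} ($\nu$-SVR) minimizes an error that is not an expected loss. Nevertheless, its solution is a conditional statistic once a single number, the tube width $\varepsilon$, is known. This paper asks how many such \emph{hidden parameters} a law-invariant error of the \emph{Risk Quadrangle} (RQ) theory has. The main result concerns \emph{Distributionally Robust Regression} (DRR). Among all nontrivial law-invariant ambiguity sets bounded in some $\cL^q$, $q>1$, one hidden parameter suffices exactly for norm balls and bands of likelihood ratios. The resulting estimators are SVR with a power of the $\varepsilon$-insensitive loss, and SVR with a reduced slope inside the tube. Two further results go beyond DRR. First, any family of statistics that reproduces a regression contains the convex M-estimators generated by the subgradients of its deviation. If the deviation is quasi-concave under mixing, it then has an optimization formula of the $\nu$-SVR type over the same parameters. Second, a spectral deviation with $m$ levels has exactly $m-1$ hidden parameters. Hence no finite-parameter family of statistics describes what \emph{Conditional Value-at-Risk} (CVaR) regression estimates.
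\end{abstract}

\section{Introduction}
\emph{Generalized regression} fits a response $Y$ by a function $f$ of a factor $X$ so as to make an error $\cE$ of the residual $Z_f=Y-f(X)$ small \citep{RUZ}. The RQ theory of \citet{RU} admits any convex error that satisfies a few axioms, and attaches to it a deviation, a risk, a regret, and a statistic.

A statistician needs to know what such a fit estimates. For an error of \emph{expectation type}, $\cE(Z)=\bbe\rho(Z)$, the Regression Theorem of \citet{RU} gives the answer: the fitted value at $x$ is a fixed statistic of the law of $Y$ given $X=x$. Many errors of the theory are not of this type, see the survey by \citet{GMRU}. They track their statistic when the noise is additive and independent of $X$ \citep{RR}, but not in general. For instance, the CVaR regression of \citet{RRM} need not return the conditional CVaR \citep{LZH}. The fitted value at $x$ may depend on the whole population.

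SVR shows that this dependence can be very mild. The $\nu$-SVR of \citet{SSWB} minimizes the CVaR norm, which is not of expectation type. Yet its solutions also solve the $\varepsilon$-SVR of \citet{Vapnik} for a suitable $\varepsilon$, see also \citet{CL}. \citet{MU} proved this equivalence for general distributions. They identified the statistic of $\varepsilon$-SVR as the average of two symmetric quantiles lying $2\varepsilon$ apart, and they wrote $\nu$-SVR as a DRR. Thus the rest of the population reaches the fitted value at $x$ through one number only. A similar equivalence links the biased mean quadrangle to quantile regression \citep{MU26}.

Each of these equivalences comes from a formula specific to one error. This leaves open which errors admit such an equivalence, how many parameters it needs, and whether SVR is special in this respect.

\paragraph{Contribution.}
We define the number of \emph{hidden parameters} of a regression as the least $k$ for which some family of statistics $T_\theta$, $\theta\in\Theta\subset\bbr^k$, always contains a solution
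$$f(x)=T_\theta(Y|X=x),$$
up to the intercept. The statistics are arbitrary, apart from Lipschitz dependence on $\theta$.

The main result, Theorem~\ref{th:drr}, is a converse of the $\varepsilon$--$\nu$ equivalence. Consider minimizing the worst-case expectation of $|Z_f|^\beta$, $\beta\ge1$, over any nontrivial law-invariant ambiguity set bounded in some $\cL^q$, $q>1$. We determine all sets for which one hidden parameter suffices. The corresponding losses are
$$[\,|z|^\beta-\varepsilon]_+^{\,r}\quad(r>1)\qquad\text{and}\qquad[\,|z|^\beta-\varepsilon]_+-\gamma\,[\,|z|^\beta-\varepsilon]_-\quad(0\le\gamma<1).$$
So the tube of SVR is forced by robustness together with a one-parameter equivalence. Corollary~\ref{cor:svr} singles out $\nu$-SVR itself.

Theorem~\ref{th:structure} treats every deviation and every $k$. Any reproducing family contains the M-estimators whose losses come from subgradients of the deviation. If the deviation is quasi-concave under mixing, it is an infimum, over the same parameters, of monotone functions of expected losses. For this class, an optimization formula like that of $\nu$-SVR is therefore the only source of an equivalence.

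Theorem~\ref{th:spectral} gives the exact count for all spectral deviations. It is $m-1$ for mixed quantile regression with $m$ levels. It is infinite for CVaR regression and for Wilcoxon rank regression.

The closest earlier counts concern \emph{elicitation complexity} \citep{FZ,FK}, the number of reports needed to elicit the \emph{value} of a functional such as a spectral risk. Likewise, \citet{EMWW} characterize CVaR among risks that are minima of an expected loss, and \citet{DFZ} characterize consistent M-estimators. These works start from an expected loss. We assume only a property of the regression solutions, and derive the expected loss from it.

Several tools are borrowed. Our supporting losses are the local utility functions of \citet{Machina}. Their identification up to a factor is a form of Osband's principle, cf.\ \citep{FZ}. The function $H$ in Theorem~\ref{th:structure} is the usual one of quasi-concave duality, cf.\ \citep{CMMM}. The differential equation behind Theorem~\ref{th:drr} is that of linear risk tolerance, which also governs fund separation \citep{CS}.

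\paragraph{Outline.}
Section~\ref{sec:form} states the regression problems. Section~\ref{sec:rq} defines hidden parameters and records two elementary facts. Section~\ref{sec:main} presents the three theorems. Section~\ref{sec:case} solves an example in closed form and tabulates the counts. Section~\ref{sec:concl} concludes. The theorems are proved in the appendices.

\section{Regression Formulations}\label{sec:form}
Random variables are defined on an atomless probability space, and $p\in[1,\infty)$. A prime on an exponent denotes its conjugate, so $1/p+1/p'=1$. We write $q_Z$ for the lower quantile function of $Z$, $U$ for a uniform variable on $(0,1)$, and $[y]_\pm=\max\{0,\pm y\}$.

\subsection{Generalized Regression}
\begin{Def}[Deviation]
A functional $\cD:\cL^p\to[0,\infty)$ is called a \emph{deviation} if
\begin{itemize}
\item[(D1)] it is convex and continuous;
\item[(D2)] $\cD(Z)$ depends only on the law of $Z$;
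\item[(D3)] $\cD(Z+C)=\cD(Z)$ for every constant $C$;
\item[(D4)] $\cD(Z)=0$ if and only if $Z$ is constant.
\end{itemize}
\end{Def}
Every finite law-invariant regular error $\cE$ yields the deviation $\cD(Z)=\min_C\cE(Z-C)$. By the Error Shaping Decomposition \citep{RU}, minimizing $\cE$ amounts to minimizing $\cD$ and then adjusting the intercept. We therefore work with $\cD$.

\begin{Prob}[Generalized Regression]
Given $Y\in\cL^p$ and a factor $X$ with finitely or countably many values, solve
\begin{equation}\label{eq:reg}
\min_{f:\ f(X)\in\cL^p}\quad\cD(Y-f(X)).
\end{equation}
\end{Prob}
No form is imposed on $f$, so the model is never misspecified. For finitely many values of $X$, this is linear regression on indicator variables.

\subsection{The \texorpdfstring{$\varepsilon$}{e}-SVR and \texorpdfstring{$\nu$}{nu}-SVR}
The \emph{M-statistic} of a convex loss $\rho$ is $\cS_\rho(Y)=\argmin_C\bbe\rho(Y-C)$. The $\varepsilon$-SVR uses the Vapnik loss $[|z|-\varepsilon]_+$. The $\nu$-SVR, $\nu\in(0,1)$, uses the CVaR norm
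\begin{equation}\label{eq:nu}
\langle\!\langle Z\rangle\!\rangle_{1-\nu}=\min_\varepsilon\big\{\nu\varepsilon+\bbe[|Z|-\varepsilon]_+\big\}.
\end{equation}

\subsection{Distributionally Robust Regression}
\begin{Def}[Ambiguity Set]
Let $s\in[1,\infty)$. A \emph{likelihood ratio} is a variable $Q\ge0$ with $\bbe Q=1$. An \emph{ambiguity set} $\cQ$ is a nonempty set of likelihood ratios that is convex, closed in $\cL^1$, bounded in $\cL^{s'}$, and contains every variable with the same law as one of its members.
\end{Def}
For $\beta\ge1$ and $p=\beta s$, the \emph{DRR} with ambiguity set $\cQ$ is defined by
\begin{equation}\label{eq:drr}
\cR(V)=\max_{Q\in\cQ}\bbe[QV],\qquad\cE(Z)=\cR(|Z|^\beta),\qquad\cD(Z)=\min_C\cE(Z-C).
\end{equation}
Here $\cR$ can be any finite law-invariant coherent risk measure on $\cL^s$. The choice $\beta=1$, $\cQ=\{Q\le1/\nu\}$ gives $\nu$-SVR. The choice $\beta=2$ gives distributionally robust least squares.

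\section{Hidden Parameters in the Risk Quadrangle Framework}\label{sec:rq}

\subsection{Families of Statistics}
A \emph{test law} is a law with a smooth compactly supported density.

\begin{Def}[Family of Statistics]
A \emph{$k$-parameter family} consists of a set $\Theta\subset\bbr^k$ and real functions $T_\theta$, $\theta\in\Theta$, defined on the laws with finite $p$-th moment, such that $\theta\mapsto T_\theta(G)$ is locally Lipschitz on $\Theta$ for each test law $G$.
\end{Def}

\begin{Def}[Hidden Parameters]
A family \emph{reproduces} $\cD$ if, whenever \eqref{eq:reg} has a solution, $f(x)=T_\theta(Y|X=x)$ is a solution for some $\theta\in\Theta$. The \emph{number of hidden parameters} $k(\cD)$ is the least $k$ for which a $k$-parameter family reproduces $\cD$. If there is none, $k(\cD)=\infty$.
\end{Def}

\begin{remark}[Scope of the definition]
Nothing is assumed about how $T_\theta$ depends on the law, or how $\theta$ depends on $(X,Y)$. Some regularity in $\theta$ is unavoidable, since one real number can encode a whole sequence. By (D3), the intercept is not counted.
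\end{remark}

\subsection{Supporting Losses and Optimization Formulas}
\begin{Def}[Supporting Loss]
A closed proper convex function $\rho$ on $\bbr$ \emph{supports} $\cD$ at $Z$ if some $W\in\partial\cD(Z)$ satisfies $W\in\partial\rho(Z)$ almost surely.
\end{Def}
Every generalized regression, with or without a penalty, is an M-estimation for some loss that depends on the data.

\begin{Prop}[General Equivalence]\label{prop:equiv}
Let $X$ be arbitrary, let $\cF$ be a linear space of functions with $f(X)\in\cL^p$, and let $\Pi:\cF\to\bbr$ be convex. If $f^*$ minimizes $\cD(Z_f)+\Pi(f)$ over $\cF$, then it minimizes $\bbe\rho(Z_f)+\Pi(f)$ for some $\rho$ that supports $\cD$ at $Z_{f^*}$.
\end{Prop}
\begin{proof}
Put $Z=Z_{f^*}$. As $\cD$ is continuous, the sum rule gives $W\in\partial\cD(Z)$ with $\Pi(f)-\Pi(f^*)\ge\bbe[W(Z-Z_f)]$ for all $f\in\cF$. By Lemma~\ref{lem:sub}(c), $W\in\partial\rho(Z)$ for some closed proper convex $\rho$. The variable $\rho(Z)$ is integrable, because it lies between an affine function of $Z$ and $\rho(z_0)+W(Z-z_0)$, where $\rho(z_0)<\infty$. Now take expectations in $\rho(Z_f)\ge\rho(Z)+W(Z_f-Z)$.
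\end{proof}

Upper bounds on $k(\cD)$ come from \emph{optimization formulas}
\begin{equation}\label{eq:formula}
\cD(Z)=\inf_{\theta\in\Theta,\ C\in\bbr}H\big(\theta,\ \bbe\rho_\theta(Z-C)\big),
\end{equation}
where each $\rho_\theta$ is convex and bounded below, and $H$ is nondecreasing in its second argument. Formula \eqref{eq:nu} is the model case. We call $\cD$ \emph{quasi-concave under mixing} if, as a function of the law,
$$\cD(\pi F+(1-\pi)G)\ge\min\{\cD(F),\cD(G)\},\qquad\pi\in[0,1].$$

\begin{Prop}[Consequences of an Optimization Formula]\label{prop:formula}
Assume \eqref{eq:formula}.
\begin{itemize}
\item[(i)] $\cD$ is quasi-concave under mixing.
\item[(ii)] Let $f^*$ solve \eqref{eq:reg}, and let the infimum for $Z_{f^*}$ be attained at $(\theta,C)$. Then every $f$ with $f(X)\in\cL^p$ and $f(x)\in\cS_{\rho_\theta}(Y|X=x)$ solves \eqref{eq:reg}.
\item[(iii)] Let $\Theta\subset\bbr^k$ and let the infimum always be attained. Suppose that each $\rho_\theta$ satisfies $a|z|^d-b\le\rho_\theta(z)\le b(1+|z|^d)$ for some $a,b>0$ and $d\in[1,p]$, and that for some constant $K$ and all $\theta,\tilde\theta$,
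\begin{equation}\label{eq:shift}
\rho_{\tilde\theta}'(z)\le\rho_\theta'(z+K|\theta-\tilde\theta|)\quad\text{for almost all }z.
\end{equation}
Then $k(\cD)\le k$.
\end{itemize}
\end{Prop}
\begin{proof}
(i) The expected loss under a mixture is at least the smaller of the two expected losses.

(ii) We have $\cD(Z_f)\le H(\theta,\bbe\rho_\theta(Z_f))\le H(\theta,\bbe\rho_\theta(Z_{f^*}-C))=\cD(Z_{f^*})$.

(iii) Put $T_\theta=\min\cS_{\rho_\theta}$. Comparing with $C=0$ gives $|T_\theta(Y)|\le K_\theta(1+\norm{Y}_d)$ for a constant $K_\theta$. Hence $T_\theta(Y|X)\in\cL^p$, and the family reproduces $\cD$ by (ii). For a test law, $T_\theta(G)=\inf\{c:\int\rho_\theta'(y-c)\,dG(y)\le0\}$. By \eqref{eq:shift}, this is $K$-Lipschitz in $\theta$.
\end{proof}

\section{Counting Hidden Parameters}\label{sec:main}
This section first reverses Proposition~\ref{prop:formula}. It then computes $k(\cD)$ for spectral deviations and classifies the DRRs with $k(\cD)=1$.

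\subsection{From Statistics to Optimization Formulas}
Call $Z$ \emph{full} if it has a positive continuous density on $\bbr$. For each $n$, consider the test laws whose density is positive exactly on $(-n,n)$, and fix a countable subset $\cG_n$ that is dense among them in total variation. A finite coercive convex loss $\rho$ with $\min\rho=0$ \emph{represents} a statistic $T$ if $\cS_\rho(G)=\{T(G)\}$ for all $G\in\cG_n$ and all large $n$.

\begin{Th}[Structure of Reproducing Families]\label{th:structure}
Let $\{T_\theta\}_{\theta\in\Theta}$ reproduce $\cD$. Let $\Theta_0$ be the set of $\theta$ for which some loss $\rho_\theta$ represents $T_\theta$.
\begin{itemize}
\item[(i)] Each $\rho_\theta$ is unique up to a positive factor. Every loss that supports $\cD$ at a full variable has the form $a\rho_\theta(\,\cdot-C)+\mathrm{const}$ with $\theta\in\Theta_0$, $a>0$, $C\in\bbr$.
\item[(ii)] If $\cD$ is quasi-concave under mixing, then \eqref{eq:formula} holds on $\cL^p$ with parameter set $\Theta_0$ and
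$$H(\theta,u)=\sup\{\cD(Z):\bbe\rho_\theta(Z)\le u\}.$$
The infimum is attained for every full $Z$.
\end{itemize}
\end{Th}
\begin{proof}
See Appendix~\ref{app:structure}.
\end{proof}

\begin{remark}[Penalized and kernel models]
Combine part (i) with Proposition~\ref{prop:equiv}. In any linear or kernel model with a convex penalty, a solution with a full residual is a penalized M-estimator for one of the losses $\rho_\theta$, up to the intercept and the weight of the penalty. Also, the hypothesis of part (ii) is necessary, by Proposition~\ref{prop:formula}(i).
\end{remark}

\subsection{Spectral Deviations}
A \emph{spectral deviation} has the form
$$\cD(Z)=\int_0^1w(u)\,q_Z(u)\,du,$$
where $w\in\cL^{p'}(0,1)$ is nondecreasing and nonzero, with $\int_0^1w=0$. Its \emph{levels} are the points of $(0,1)$ in the support of the measure $dw$. These deviations are the rank dispersions of \citet{Jaeckel}.

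\begin{Th}[Hidden Parameters of Spectral Deviations]\label{th:spectral}
A spectral deviation with $m\in\{1,2,\ldots,\infty\}$ levels has $k(\cD)=m-1$.
\end{Th}
\begin{proof}
See Appendix~\ref{app:spectral}.
\end{proof}

The deviation of $\nu$-SVR has the two levels $\nu/2$ and $1-\nu/2$, cf.\ \citep{MU}. CVaR regression at level $\alpha$ has
$$w(u)=\frac1{1-\alpha}\Big[\ln\frac{1-\alpha}{1-u}\Big]_+-1,$$
and Wilcoxon regression has $w(u)=2u-1$. Both have infinitely many levels.

\subsection{SVR Among Distributionally Robust Regressions}
\begin{Th}[DRR with One Hidden Parameter]\label{th:drr}
Let $\cQ\ne\{1\}$ be an ambiguity set, let $\beta\ge1$, and let $\cD$ be given by \eqref{eq:drr}. Then $k(\cD)\ge1$. Equality holds if and only if $\cQ$ is one of the following sets of likelihood ratios.
\begin{itemize}
\item[(a)] \textbf{Norm ball:} $\cQ=\{Q:\norm{Q}_{r'}\le c\}$, where $1<r\le s$ and $c>1$. In this case
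\begin{equation}\label{eq:ball}
\cR(V)=\min_\varepsilon\big\{\varepsilon+c\norm{[V-\varepsilon]_+}_r\big\}.
\end{equation}
\item[(b)] \textbf{Band:} $\cQ=\{Q:\gamma\kappa\le Q\le\kappa\text{ for some }\kappa\in[\kappa_-,\kappa_+]\}$, where $0\le\gamma<1$, $1\le\kappa_-\le\kappa_+\le1/\gamma$, and $\gamma\kappa_-<1<\kappa_+<\infty$. In this case
\begin{equation}\label{eq:band}
\cR(V)=\min_\varepsilon\Big\{\varepsilon+\max_{\kappa\in\{\kappa_-,\kappa_+\}}\kappa\,\bbe\big([V-\varepsilon]_+-\gamma[V-\varepsilon]_-\big)\Big\}.
\end{equation}
\end{itemize}
\end{Th}
\begin{proof}
See Appendix~\ref{app:drr}.
\end{proof}

The reason behind the theorem is a symmetry. A worst-case $Q$ for $V$ is also a worst case for $\lambda V+b$, $\lambda>0$. Each supporting loss therefore generates a family with two parameters, $\lambda$ and $b$. One parameter can suffice only if the loss is invariant, up to a factor, under a one-parameter group of these maps. The fixed point of that group is the edge of the tube.

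\begin{Cor}[Characterization of SVR]\label{cor:svr}
Let $\beta=1$, and suppose that $\cQ$ can discard observations, i.e., $\bbp(Q=0)>0$ for some $Q\in\cQ$. Then $k(\cD)=1$ if and only if
$$\cE(Z)=\min_\varepsilon\big\{\varepsilon+c\norm{[|Z|-\varepsilon]_+}_r\big\}\quad\text{for some }r\in[1,s],\ c>1.$$
If $\cQ$ is also bounded in $\cL^\infty$, then $k(\cD)=1$ if and only if the DRR is a $\nu$-SVR.
\end{Cor}
\begin{proof}
A band with $\gamma>0$ has $Q\ge\gamma$. A band with $\gamma=0$ gives $r=1$ and $c=\kappa_+$, which is \eqref{eq:nu} divided by $\nu=1/c$. For the last claim take $s=1$.
\end{proof}

\begin{remark}[Known members of the list]
The risks \eqref{eq:ball} are the higher moment risks of \citet{Krokhmal}. Their ambiguity sets are the Cressie--Read balls used by \citet{DN}. For $r>1$ the optimal $\varepsilon$ may be negative, and then the tube is empty. The bands include the mixtures of the mean with one CVaR ($\kappa_-=\kappa_+$) and the expectiles ($\kappa_-=1$, $\kappa_+=1/\gamma$), cf.\ \citep{BKMR}. The new content of Theorem~\ref{th:drr} is that the list is complete.
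\end{remark}

\begin{remark}[The integrability assumption]
A Kullback--Leibler ball is not bounded in any $\cL^q$, $q>1$, so the theorem does not cover it. It corresponds to the exponential solution that is discarded in Step~2 of the proof.
\end{remark}

\section{Case Studies}\label{sec:case}

\subsection{The Hidden Parameter of \texorpdfstring{$\nu$}{nu}-SVR}
Let $Y=X\xi$, where $X>0$ takes finitely many values and $\xi$ is an independent standard exponential variable. The $\varepsilon$-SVR fit $f(x)$ makes the conditional probabilities above and below the tube equal:
$$e^{-(f(x)+\varepsilon)/x}=1-e^{-(f(x)-\varepsilon)/x}.$$
Hence
$$f(x)=x\ln\big(2\cosh(\varepsilon/x)\big),\qquad\alpha(x):=\bbp(|Z_f|\le\varepsilon\,|\,X=x)=\tanh(\varepsilon/x).$$
The value $f(x)$ is the average of the conditional quantiles at levels $(1\pm\alpha(x))/2$. The first-order condition in \eqref{eq:nu} shows that $f$ solves $\nu$-SVR when $\bbe\tanh(\varepsilon/X)=1-\nu$. So the nominal level $1-\nu$ holds only on average over $X$.

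Take $\nu=0.4$ and $X\in\{1,2\}$. As $\bbp(X=2)$ grows from $0$ to $1$, the parameter $\varepsilon$ grows from $\ln2$ to $\ln4$. The fitted value $f(1)$ grows from $\ln2.5$ to $\ln4.25$, although the law of $Y$ given $X=1$ never changes. However,
$$e^{f(2)}-e^{f(1)}=2$$
for every $\nu$ and every law of $X$. The population can move the fitted values only along one curve.

\subsection{Summary}
Table~\ref{tab} collects the counts given by Theorems~\ref{th:spectral} and~\ref{th:drr}. The proofs of all lower bounds use only factors with finitely many values.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Regression & Hidden parameters\\ \hline
Quantile regression & $0$\\
$\nu$-SVR, $0<\nu<1$ & $1$\\
Mixed quantile regression with $m$ levels & $m-1$\\
CVaR regression, Wilcoxon regression & $\infty$\\ \hline
DRR over a norm ball or a band & $1$\\
DRR over any other ambiguity set $\cQ\neq\{1\}$ & at least $2$\\ \hline
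\end{tabular}
\caption{Numbers of hidden parameters.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}
The equivalence of $\varepsilon$-SVR and $\nu$-SVR has a counterpart for every deviation, but the number of parameters varies. We showed that any family of statistics describing a regression contains its supporting M-estimators, and that under quasi-concavity it yields an optimization formula (Theorem~\ref{th:structure}). We computed the number of parameters for all spectral deviations (Theorem~\ref{th:spectral}). Among distributionally robust regressions, one parameter suffices exactly for the variants of SVR listed in Theorem~\ref{th:drr}.

These results concern population problems with law-invariant errors that are finite on some $\cL^p$. We have not classified the ambiguity sets with two hidden parameters.

\begin{thebibliography}{99}\small
\bibitem[Bellini et~al.(2014)]{BKMR} F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza Gianin. Generalized quantiles as risk measures. \emph{Insurance Math. Econom.}, 54:41--48, 2014.
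\bibitem[Cass and Stiglitz(1970)]{CS} D.~Cass and J.~E. Stiglitz. The structure of investor preferences and asset returns, and separability in portfolio allocation. \emph{J. Econom. Theory}, 2:122--160, 1970.
\bibitem[Cerreia-Vioglio et~al.(2011)]{CMMM} S.~Cerreia-Vioglio, F.~Maccheroni, M.~Marinacci, and L.~Montrucchio. Complete monotone quasiconcave duality. \emph{Math. Oper. Res.}, 36:321--339, 2011.
\bibitem[Chang and Lin(2002)]{CL} C.-C. Chang and C.-J. Lin. Training $\nu$-support vector regression: theory and algorithms. \emph{Neural Comput.}, 14:1959--1977, 2002.
\bibitem[Dimitriadis et~al.(2022)]{DFZ} T.~Dimitriadis, T.~Fissler, and J.~Ziegel. Characterizing M-estimators. arXiv:2208.08108, 2022.
\bibitem[Duchi and Namkoong(2021)]{DN} J.~C. Duchi and H.~Namkoong. Learning models with uniform performance via distributionally robust optimization. \emph{Ann. Statist.}, 49:1378--1406, 2021.
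\bibitem[Embrechts et~al.(2021)]{EMWW} P.~Embrechts, T.~Mao, Q.~Wang, and R.~Wang. Bayes risk, elicitability, and the Expected Shortfall. \emph{Math. Finance}, 31:1190--1217, 2021.
\bibitem[Fan(1953)]{Fan} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem[Fissler and Ziegel(2016)]{FZ} T.~Fissler and J.~F. Ziegel. Higher order elicitability and Osband's principle. \emph{Ann. Statist.}, 44:1680--1707, 2016.
\bibitem[F\"ollmer and Schied(2016)]{FS} H.~F\"ollmer and A.~Schied. \emph{Stochastic Finance}. De Gruyter, 4th edition, 2016.
\bibitem[Frongillo and Kash(2021)]{FK} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108:857--879, 2021.
\bibitem[Grechuk et~al.(2026)]{GMRU} B.~Grechuk, A.~Malandii, R.~T. Rockafellar, and S.~Uryasev. The risk quadrangle in optimization: an overview with recent results and extensions. arXiv:2603.27370, 2026.
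\bibitem[Jaeckel(1972)]{Jaeckel} L.~A. Jaeckel. Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.}, 43:1449--1458, 1972.
\bibitem[Krokhmal(2007)]{Krokhmal} P.~A. Krokhmal. Higher moment coherent risk measures. \emph{Quant. Finance}, 7:373--387, 2007.
\bibitem[Li et~al.(2026)]{LZH} Y.~Li, S.~Zhang, and X.~He. Expected shortfall regression via optimization. arXiv:2602.18865, 2026.
\bibitem[Machina(1982)]{Machina} M.~J. Machina. ``Expected utility'' analysis without the independence axiom. \emph{Econometrica}, 50:277--323, 1982.
\bibitem[Malandii and Uryasev(2022)]{MU} A.~Malandii and S.~Uryasev. Support vector regression: risk quadrangle framework. arXiv:2212.09178, 2022.
\bibitem[Malandii and Uryasev(2026)]{MU26} A.~Malandii and S.~Uryasev. Biased mean quadrangle and applications. arXiv:2603.26901, 2026.
\bibitem[Rockafellar and Royset(2015)]{RR} R.~T. Rockafellar and J.~O. Royset. Measures of residual risk with connections to regression, risk tracking, surrogate models, and ambiguity. \emph{SIAM J. Optim.}, 25:1179--1208, 2015.
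\bibitem[Rockafellar et~al.(2014)]{RRM} R.~T. Rockafellar, J.~O. Royset, and S.~I. Miranda. Superquantile regression with applications to buffered reliability, uncertainty quantification, and conditional value-at-risk. \emph{European J. Oper. Res.}, 234:140--154, 2014.
\bibitem[Rockafellar and Uryasev(2013)]{RU} R.~T. Rockafellar and S.~Uryasev. The fundamental risk quadrangle in risk management, optimization and statistical estimation. \emph{Surv. Oper. Res. Manag. Sci.}, 18:33--53, 2013.
\bibitem[Rockafellar et~al.(2008)]{RUZ} R.~T. Rockafellar, S.~Uryasev, and M.~Zabarankin. Risk tuning with generalized linear regression. \emph{Math. Oper. Res.}, 33:712--729, 2008.
\bibitem[Sch\"olkopf et~al.(2000)]{SSWB} B.~Sch\"olkopf, A.~J. Smola, R.~C. Williamson, and P.~L. Bartlett. New support vector algorithms. \emph{Neural Comput.}, 12:1207--1245, 2000.
\bibitem[Vapnik(1995)]{Vapnik} V.~N. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, 1995.
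\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Theoretical Background}
The following facts about subgradients are standard.

\begin{Lem}[Subgradients]\label{lem:sub}
Let $J$ be a continuous convex law-invariant functional on $\cL^p$.
\begin{itemize}
\item[(a)] The sets $\partial J(Z)\subset\cL^{p'}$ are nonempty, convex, and locally bounded in $Z$. If $Z_n\to Z$ in $\cL^p$ and $W_n\in\partial J(Z_n)$ converge weak$^*$ to $W$, then $W\in\partial J(Z)$.
\item[(b)] Whether $W\in\partial J(Z)$ depends only on the joint law of $(Z,W)$.
\item[(c)] If $W\in\partial J(Z)$, then $Z$ and $W$ are comonotone. Hence $W\in\partial\rho(Z)$ for some closed proper convex $\rho$. If $Z$ has no atoms, then $W$ is a nondecreasing function of $Z$.
\end{itemize}
\end{Lem}
\begin{proof}
Part (a) holds for every continuous convex function. By the Hardy--Littlewood theorem, cf.\ \citep{FS}, the supremum of $\bbe[W\tilde Z]$ over all $\tilde Z$ with the law of $Z$ equals $\int_0^1q_Wq_Z$, and only comonotone pairs attain it. So the conjugate $J^*$ is law-invariant. Part (b) follows, since $W\in\partial J(Z)$ means $J(Z)+J^*(W)=\bbe[WZ]$. The subgradient inequality gives $\bbe[W\tilde Z]\le\bbe[WZ]$ for all these $\tilde Z$, so the pair is comonotone. Its support lies in a maximal monotone subset of $\bbr^2$, which is the graph of some $\partial\rho$.
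\end{proof}
By (D3), every $W\in\partial\cD(Z)$ has $\bbe W=0$. By (D4), $W\ne0$ if $Z$ is not constant.

We also use two classical theorems.
\begin{itemize}
\item \emph{Helly's theorem.} A sequence of nondecreasing functions on $(0,1)$ that is bounded in $\cL^{p'}$ is locally uniformly bounded. A subsequence converges at the continuity points of its limit. As $p'>1$, it also converges in $\cL^1$ and weak$^*$.
\item \emph{The minimax theorem of \citet{Fan}.} Let $A$ be compact and convex, and let $B$ be convex. If $\Lambda:A\times B\to\bbr$ is concave and upper semicontinuous in its first argument and convex in its second, then $\max_A\inf_B\Lambda=\inf_B\max_A\Lambda$.
\end{itemize}

\subsection{Forced Solutions}
Let $O\subset\bbr$ be open. We call $\Psi:O\to\bbr$ a \emph{score on $O$} if there exist $Z\in\cL^p$ and a nondecreasing function $\bar\Psi$ such that
\begin{itemize}
\item $Z$ has a density, which is positive and continuous on $O$;
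\item $\bar\Psi(Z)\in\partial\cD(Z)$;
\item on $O$, $\bar\Psi$ is a positive multiple of $\Psi$.
\end{itemize}
Write $\pair{\Psi}{g}=\int\Psi g$. The distributional derivative $\Psi'$ is a nonnegative measure on $O$. For a test law $G$ with density $g$ and a number $c$, put $g_c=g(\,\cdot+c)$. The pair $(G,c)$ is \emph{balanced} if
$$\operatorname{supp}g_c\subset O,\qquad\pair{\Psi}{g_c}=0,\qquad\pair{\Psi'}{g_c}>0.$$

\begin{Lem}[Forcing]\label{lem:force}
Let $(G_i,c_i)$, $i=0,1,\ldots$, be finitely or countably many pairs that are balanced for one score. If $\{T_\theta\}$ reproduces $\cD$, then there exist $\theta$ and $b$ with $T_\theta(G_i)=c_i+b$ for all $i$.
\end{Lem}
\begin{proof}
Let $\varphi$ be the density of $Z$, and let $g_i$ be the density of $G_i$. Choose $\pi_i>0$ so small that
$$\pi_ig_i(z+c_i)\le2^{-i-2}\varphi(z)\quad\text{for all }z,\qquad\sum_i\pi_i|c_i|^p<\infty.$$
By Lemma~\ref{lem:sub}(b), we may realize $Z$ together with a factor $X$ such that
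$$\bbp(X=i,\ Z\in dz)=\pi_ig_i(z+c_i)\,dz.$$
The remaining mass, whose density is at least $\varphi/2$, is assigned to one more value, $X=*$. Put $c_*=0$ and $Y=Z+c_X$. Then $Y\in\cL^p$, and $Y$ given $X=i$ has law $G_i$.

Let $W=\bar\Psi(Z)$. Balance gives $\bbe[W|X=i]=0$, and then $\bbe W=0$ gives $\bbe[W|X=*]=0$. Therefore, for every $h$ with $h(X)\in\cL^p$,
$$\cD(Z+h(X))\ge\cD(Z)+\bbe[Wh(X)]=\cD(Z).$$
So $f(x)=c_x$ solves \eqref{eq:reg}.

Let $\tilde Z=Z+h(X)$ be the residual of any solution. Then $\cD(\tilde Z)=\cD(Z)$ and $\bbe[W\tilde Z]=\bbe[WZ]$. Hence $W\in\partial\cD(\tilde Z)$, and $W$ is comonotone with $\tilde Z$.

Fix $i$, and choose $z_i\in\operatorname{supp}\Psi'$ with $g_i(z_i+c_i)>0$. Then $\bar\Psi(z)<\bar\Psi(z')$ for $z<z_i<z'$ near $z_i$. In both groups $i$ and $*$, the variable $Z$ has a positive density near $z_i$. Suppose $h(i)\ne h(*)$. Take $Z$ just below $z_i$ in the group with the larger $h$, and just above $z_i$ in the other group. On the first event $\tilde Z$ is larger and $W$ is smaller than on the second. This contradicts comonotonicity.

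Thus $h$ is constant, and every solution is $c_x$ plus a constant. Apply this to the solution $T_\theta(Y|X=x)$.
\end{proof}

\begin{Lem}[Lower Bound]\label{lem:rank}
Let $\Psi_\vartheta$ be a score on a fixed open set $O$ for each $\vartheta$ near $\vartheta_0\in\bbr^j$. Suppose that $\Psi=\Psi_{\vartheta_0}$ takes both signs on sets of positive measure and that $\Psi'\ne0$. Suppose that $(\vartheta,c)\mapsto\pair{\Psi_\vartheta}{g_c}$ is $C^1$ near $(\vartheta_0,0)$ for each $g\in C_c^\infty(O)$. Define linear functionals by
$$\pair{\dot\Psi_i}{g}=\frac{\partial}{\partial\vartheta_i}\pair{\Psi_\vartheta}{g}\Big|_{\vartheta=\vartheta_0}.$$
If $\dot\Psi_1,\ldots,\dot\Psi_j$ are linearly independent modulo $\operatorname{span}\{\Psi,\Psi'\}$, then $k(\cD)\ge j$.
\end{Lem}
\begin{proof}
Let $\cP$ be the set of probability densities $g\in C_c^\infty(O)$ with $\pair{\Psi}{g}=0$ and $\pair{\Psi'}{g}>0$. For each compact subset of $O$, some $g\in\cP$ is positive on it. So if $\phi\in C_c^\infty(O)$ and $\pair{\Psi}{\phi}=0$, then $\phi+Ng$ is a multiple of a member of $\cP$ for a suitable $g\in\cP$ and large $N$. Hence $\cP$ spans the kernel of $\Psi$.

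For $g\in\cP$, the derivative of $\pair{\Psi}{g_c}$ at $c=0$ is $-\pair{\Psi'}{g}<0$. The implicit function theorem gives a $C^1$ root $c_g(\vartheta)$ of $\pair{\Psi_\vartheta}{g_c}=0$ with
$$c_g(\vartheta_0)=0,\qquad\nabla c_g(\vartheta_0)=\frac{(\pair{\dot\Psi_i}{g})_{i=1}^j}{\pair{\Psi'}{g}}.$$
By continuity, $(g,c_g(\vartheta))$ is balanced for $\Psi_\vartheta$ when $\vartheta$ is near $\vartheta_0$.

Suppose that all these gradients lie in an affine hyperplane $\{x:v\cdot x=\mu\}$, $v\ne0$. Then $\sum_iv_i\dot\Psi_i-\mu\Psi'$ vanishes on $\cP$, so it is a multiple of $\Psi$. This contradicts the hypothesis. Hence there are $g^0,\ldots,g^j\in\cP$ with affinely independent gradients. By the inverse function theorem, the vectors $(c_{g^i}(\vartheta)-c_{g^0}(\vartheta))_{i=1}^j$ fill a nonempty open subset of $\bbr^j$.

Let $G_i$ be the law with density $g^i$. By Lemma~\ref{lem:force}, for any reproducing family this open set lies in the range of $\theta\mapsto(T_\theta(G_i)-T_\theta(G_0))_{i=1}^j$. A locally Lipschitz image of a subset of $\bbr^k$ is a null set in $\bbr^j$ if $k<j$. Therefore $k\ge j$.
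\end{proof}

\subsection{Proof of Theorem \ref{th:structure}}\label{app:structure}
\begin{proof}
\emph{Part (i).} Let $\rho$ be finite, convex and coercive, and put $\Psi=\rho'$. Let $2n$ exceed the length of $\argmin\rho$. Let $g$ be a smooth density that is positive exactly on $(-n,n)$. The function $c\mapsto\pair{\Psi}{g_c}$ is smooth, nonincreasing, and takes both signs. At any root, $\pair{\Psi'}{g_c}>0$, since otherwise $\Psi$ would vanish on an interval of length $2n$. So the root $c_\rho(g)$ is unique, and it is the only point of $\cS_\rho$. It is continuous in $g\in\cL^1(-n,n)$.

Suppose that $\rho$ and $\tilde\rho$ represent the same statistic. For large $n$, the density of $\cG_n$ gives $c_\rho(g)=c_{\tilde\rho}(g)$ for all such $g$. Thus $\pair{\rho'}{g}=0$ implies $\pair{\tilde\rho'}{g}=0$. For large $n$ there is such a $g$ with $\pair{\rho'}{g}=0$. Adding to it a small multiple of any $\phi\in C_c^\infty(-n,n)$ with $\pair{\rho'}{\phi}=0$ shows that $\pair{\tilde\rho'}{\phi}=0$. Hence $\tilde\rho'$ is a multiple of $\rho'$ on every large interval. This proves uniqueness.

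Now let $\rho$ support $\cD$ at a full $Z$. Then $\rho$ is finite. It is coercive, because $\rho'(Z)$ is nonzero and has mean zero. Normalize $\min\rho=0$. The function $\rho'$ is a score on $\bbr$, and the pairs $(G,c_\rho(G))$, for $G\in\cG_n$ and $n$ large, are balanced. Lemma~\ref{lem:force} gives $\theta$ and $b$ with $T_\theta(G)=c_\rho(G)+b$ for all these $G$. So $\rho(\,\cdot+b)$ represents $T_\theta$, which proves (i).

\medskip
\emph{Part (ii).} Let $Z=q(U)$ be full, with distribution function $F$ and quantile function $q$. We claim that some loss $\rho$ supporting $\cD$ at $Z$ satisfies
\begin{equation}\label{eq:global}
\cD(\tilde Z)>\cD(Z)\quad\Longrightarrow\quad\bbe\rho(\tilde Z)>\bbe\rho(Z),\qquad\tilde Z\in\cL^p.
\end{equation}
The members of $\partial\cD(Z)$ have the form $w(U)$ with $w$ nondecreasing. By Helly's theorem and Lemma~\ref{lem:sub}(a), these $w$ form a compact convex set $A\subset\cL^1(0,1)$. Let $\rho_w$ be the supporting loss with $\rho_w'=w\circ F$ and minimum $0$. Let $B$ be the set of compactly supported laws $G$ with $\cD(G)>\cD(F)$. It is convex by quasi-concavity. Identifying laws with distribution functions, put
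$$\Lambda(w,G)=\int\rho_w\,dG-\int\rho_w\,dF=\int_\bbr w(F(x))\,(F(x)-G(x))\,dx.$$
This is finite and affine in each argument.

Fix $G\in B$, and let $w$ range over nondecreasing functions bounded in $\cL^1$. The last integrand is then uniformly bounded on compact sets. By monotonicity of $w$, it is at most $K(1-F(x))$ to the right of the support of $G$ and at most $KF(x)$ to the left, with a uniform constant $K$. These bounds are integrable. By Fatou's lemma, $\Lambda(\cdot,G)$ is upper semicontinuous on $A$.

For $0<\eta\le1/2$, let $F_\eta=(1-\eta)F+\eta G$ have quantile function $q_\eta$. Then $q_\eta\to q$ in $\cL^p$ as $\eta\to0$. By Lemma~\ref{lem:sub}, there is a nondecreasing $w_\eta$ with $w_\eta(U)\in\partial\cD(q_\eta(U))$. Quasi-concavity, the subgradient inequality, and Fubini's theorem give
$$0\le\cD(F_\eta)-\cD(F)\le\int_0^1w_\eta\,(q_\eta-q)\,du=\int_\bbr\int_{F_\eta(x)}^{F(x)}w_\eta(u)\,du\,dx=\eta\int_\bbr\bar w_\eta\,(F-G)\,dx.$$
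Here $\bar w_\eta(x)$ is the mean of $w_\eta$ between $F_\eta(x)$ and $F(x)$. Along a subsequence, $w_\eta$ converges to some $w\in A$. The last integrand then converges to $w(F)(F-G)$ almost everywhere, and it obeys the same upper bounds as before. Fatou's lemma gives $\Lambda(w,G)\ge0$.

By the minimax theorem, a single $w\in A$ satisfies $\Lambda(w,G)\ge0$ for all $G\in B$. Put $\rho=\rho_w$, and choose $z_0$ with $\rho(z_0)=0$. Suppose $\cD(\tilde Z)>\cD(Z)$. Clip $\tilde Z-z_0$ to $[-N,N]$, multiply by $1-\eta$, and add $z_0$. For large $N$ and small $\eta>0$, the resulting variable $\hat Z$ has its law in $B$. By convexity, $\rho(\hat Z)\le(1-\eta)\rho(\tilde Z)$. Hence
$$0<\bbe\rho(Z)\le\bbe\rho(\hat Z)\le(1-\eta)\,\bbe\rho(\tilde Z),$$
which proves \eqref{eq:global}.

By the definition of $H$, we always have $\cD(Z)\le H(\theta,\bbe\rho_\theta(Z-C))$. For full $Z$, write the loss in \eqref{eq:global} as $a\rho_\theta(\,\cdot-C)$, using (i). Then \eqref{eq:global} gives equality.

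For arbitrary $Z\in\cL^p$, let $\xi$ be standard normal and independent of (a copy of) $Z$. The variable $Z+\eta\xi$ is full. If $(\theta,C)$ is optimal for it, then Jensen's inequality gives
$$H(\theta,\bbe\rho_\theta(Z-C))\le H(\theta,\bbe\rho_\theta(Z+\eta\xi-C))=\cD(Z+\eta\xi).$$
Letting $\eta\to0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:spectral}}\label{app:spectral}
\begin{proof}
\emph{Upper bound.} Let $m$ be finite, with levels $u_1,\ldots,u_m$. Then
$$w(u)=\sum_{i=1}^m\lambda_i\big(\one_{\{u>u_i\}}-(1-u_i)\big),\qquad\lambda_i>0.$$
For the quantile loss $e_i(z)=u_i[z]_++(1-u_i)[z]_-$,
$$\min_b\bbe\,e_i(Z-b)=\int_0^1\big(\one_{\{u>u_i\}}-(1-u_i)\big)\,q_Z(u)\,du.$$
So \eqref{eq:formula} holds, with the infimum attained, for $H(\theta,u)=u$ and $\rho_\theta(z)=\sum_i\lambda_ie_i(z-\theta_i)$, where $\theta_1=0$. These losses grow linearly and satisfy \eqref{eq:shift} with $K=1$. Proposition~\ref{prop:formula}(iii) gives $k(\cD)\le m-1$.

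\medskip
\emph{Lower bound.} Let $\xi$ be standard normal with distribution function $\Phi$, and put $\Psi=w\circ\Phi$. For $\chi_1,\ldots,\chi_j\in C_c^\infty(\bbr)$ and small $\vartheta\in\bbr^j$, the map $h_\vartheta(z)=z+\sum_i\vartheta_i\chi_i(z)$ is an increasing diffeomorphism. By the Hardy--Littlewood theorem, $\Psi(\xi)\in\partial\cD(h_\vartheta(\xi))$. So $\Psi_\vartheta=\Psi\circ h_\vartheta^{-1}$ is a score on $\bbr$. The function
$$\pair{\Psi_\vartheta}{g_c}=\int\Psi(z)\,g(h_\vartheta(z)+c)\,h_\vartheta'(z)\,dz$$
is smooth in $(\vartheta,c)$. Differentiating at $0$ gives $\pair{\dot\Psi_i}{g}=\int\Psi\,(g\chi_i)'$, that is, $\dot\Psi_i=-\chi_i\Psi'$.

The space $M=\{\chi\Psi':\chi\in C_c^\infty(\bbr)\}$ has dimension $m$. If $m=\infty$, it remains infinite-dimensional modulo $\operatorname{span}\{\Psi,\Psi'\}$. If $m<\infty$, then $M$ consists of atomic measures and contains $\Psi'$, whereas $\Psi$ is a nonzero function. So $M$ has dimension $m-1$ modulo $\operatorname{span}\{\Psi,\Psi'\}$. In both cases Lemma~\ref{lem:rank} gives $k(\cD)\ge m-1$.
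\end{proof}

\subsection{Proof of Theorem \ref{th:drr}}\label{app:drr}
Put $\ell(z)=|z|^\beta$. For a \emph{shape} $\sigma\ge-1$ define
$$\psi_\sigma(y)=\begin{cases}[y]_+^{\,\sigma},&\sigma>0,\\ \one_{\{y>0\}}+|\sigma|\,\one_{\{y\le0\}},&-1\le\sigma\le0.\end{cases}$$
For $y\ne0$, this is jointly continuous in $(\sigma,y)$. Norm balls will correspond to $\sigma=r-1$, and bands to $\sigma=-\gamma$. Recall that $\partial\cR(V)$ is the set of maximizers in \eqref{eq:drr}.

\begin{proof}[Proof that balls and bands have $k(\cD)\le1$]
Formula \eqref{eq:ball} is the known dual formula for the ball \citep{Krokhmal,DN}.

For the band, put $e(y)=[y]_+-\gamma[y]_-$. If $\gamma\kappa\le Q\le\kappa$, then $\bbe[QV]\le\varepsilon+\kappa\,\bbe\,e(V-\varepsilon)$. For $1<\kappa<1/\gamma$ let
\begin{equation}\label{eq:Qk}
Q_\kappa=\kappa\big(\gamma+(1-\gamma)\one_{\{U>u_\kappa\}}\big),
\end{equation}
where $u_\kappa\in(0,1)$ is determined by $\bbe Q_\kappa=1$. Equality holds for $V=q_V(U)$, $Q=Q_\kappa$, and $\varepsilon=q_V(u_\kappa)$. So for fixed $\kappa$ the worst-case expectation equals $\inf_\varepsilon\{\varepsilon+\kappa\,\bbe\,e(V-\varepsilon)\}$. This also holds for $\kappa\in\{1,1/\gamma\}$, where both sides are $\bbe V$. Maximizing over $\kappa$ and applying the minimax theorem gives \eqref{eq:band}.

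In \eqref{eq:ball} and \eqref{eq:band} the objective is coercive in $\varepsilon$, so the minimum is attained. Substitute $V=\ell(Z-C)$ and $\varepsilon=\sign(\theta)|\theta|^\beta$, $\theta\in\bbr$. We obtain \eqref{eq:formula} with the losses $[\ell-\varepsilon]_+^r$ and $e(\ell-\varepsilon)$. Their growth orders are $\beta r$ and $\beta$, both at most $p$. Up to a constant factor, their derivative is
$$\Psi_\theta(z)=\ell'(z)\,\psi_\sigma(\ell(z)-\varepsilon).$$

It remains to check \eqref{eq:shift}. As $\Psi_\theta$ is odd and nondecreasing, it suffices to take $z>0$. By passing through $\theta=0$, it suffices to take $\theta,\tilde\theta$ of the same sign. Put $\delta=|\theta-\tilde\theta|$.

Let $\theta,\tilde\theta\ge0$. If $z\le\tilde\theta$, then $\psi_\sigma(z^\beta-\tilde\theta^\beta)$ is the smallest value of $\psi_\sigma$. If $z>\tilde\theta$, then convexity gives $(z+\delta)^\beta-\theta^\beta\ge z^\beta-\tilde\theta^\beta$. So $K=1$ works.

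Let $\theta,\tilde\theta\le0$. If $\sigma\le0$, then $\Psi_\theta$ does not depend on $\theta$. If $\sigma>0$, then $\Psi_\theta(z)=\beta z^{\beta-1}(z^\beta+|\theta|^\beta)^\sigma$. For $\beta=1$, again $K=1$ works. For $\beta>1$,
$$|\partial_\theta\ln\Psi_\theta(z)|\le\frac{\beta\sigma}{z}\le\frac{\beta\sigma}{\beta-1}\,\partial_z\ln\Psi_\theta(z),$$
so $K=\beta\sigma/(\beta-1)$ works. Proposition~\ref{prop:formula}(iii), with the largest of these constants, gives $k(\cD)\le1$.
\end{proof}

\begin{proof}[Proof that $k(\cD)\le1$ forces a ball or a band, and $k(\cD)=1$]
Assume $k(\cD)\le1$. Let
$$\cC=\big\{q(U):\ q\in C^1[0,1),\ q'>0,\ q\in\cL^s\setminus\cL^{2s}\big\}.$$
This set is convex, since its members are bounded below. Each $V=q(U)\in\cC$ has a positive continuous density on $(a,\infty)$, where $a=q(0)$. Every quantile function in $\cL^s$ is a limit of such $q$: approximate it by a smooth nondecreasing function on $[0,1]$, and add a small multiple of $(1-u)^{-1/(2s)}$. Hence the values of $\cR$ on $\cC$ determine $\cR$, and therefore $\cQ$.

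\medskip
\emph{Step 1: scores.} Let $V\in\cC$ and $Q\in\partial\cR(V)$. By Lemma~\ref{lem:sub}, $Q=\psi(V)$ with $\psi\ge0$ nondecreasing on $(a,\infty)$. The function $\psi$ is not constant. Indeed, $\cQ$ contains a nonconstant nondecreasing function of $U$. It has positive covariance with $V$, so $\cR(V)>\bbe V$.

Let $\lambda>0$ and $\lambda a+b\ge0$. Then $Q\in\partial\cR(\lambda V+b)$. Passing to copies, let $Z$ be $(\lambda V+b)^{1/\beta}$ times an independent fair sign. Put $W=\ell'(Z)Q$. Then $W\in\cL^{p'}$ by H\"older's inequality, and $\bbe W=0$. For all $\tilde Z\in\cL^p$ and $C\in\bbr$,
$$\cR(\ell(\tilde Z-C))\ge\bbe[Q\,\ell(\tilde Z-C)]\ge\bbe[Q\,\ell(Z)]+\bbe[W(\tilde Z-Z)]\ge\cD(Z)+\bbe[W(\tilde Z-Z)].$$
So $W\in\partial\cD(Z)$. Consequently,
\begin{equation}\label{eq:score}
\Psi(z)=\ell'(z)\,\psi\Big(\frac{\ell(z)-b}{\lambda}\Big)
\end{equation}
is a score on every open subset of $\{\ell>\lambda a+b\}$.

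We will apply Lemma~\ref{lem:rank} to families $\Psi_\vartheta=\ell'\cdot(\phi_\vartheta\circ\ell)$ on $O=\{\ell>a'\}$, where $a'\ge0$ and $\phi_{\vartheta_0}$ is nonnegative, nondecreasing and nonconstant on $(a',\infty)$. The substitution $x=\ell(z)$ gives
$$\pair{\Psi_\vartheta}{g_c}=\int_{a'}^\infty\phi_\vartheta(x)\,\big(g(c+x^{1/\beta})-g(c-x^{1/\beta})\big)\,dx.$$
For each family used below, this is $C^1$ in $(\vartheta,c)$, as an affine change of $x$ shows. The functionals $\Psi$ and $\dot\Psi_i$ vanish on even functions $g$, whereas $\Psi'$ does not. So $\Psi'$ cannot occur in a linear relation with them. Lemma~\ref{lem:rank} therefore takes the following form:
\begin{equation}\label{eq:crit}
\phi_\vartheta,\ \partial_1\phi_\vartheta,\ldots,\partial_j\phi_\vartheta\ \text{ are linearly independent at }\vartheta_0\quad\Longrightarrow\quad k(\cD)\ge j.
\end{equation}
Here the derivatives are taken in $\vartheta$, and all terms are distributions on $(a',\infty)$.

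\medskip
\emph{Step 2: every subgradient has a shape.} Translating $V$, we may assume $a>0$. Take $a'>a$ close to $a$, and use \eqref{eq:score} with $(\lambda,b)$ near $(1,0)$. The derivatives of $\psi((x-b)/\lambda)$ at $(1,0)$ are $-x\psi'$ and $-\psi'$. By \eqref{eq:crit}, there is a nontrivial relation
\begin{equation}\label{eq:ode}
(v_1x+v_2)\,\psi'=\mu\psi
\end{equation}
on $(a',\infty)$. The spaces of such triples $(v_1,v_2,\mu)$ are nonzero subspaces of $\bbr^3$, and they decrease as $a'\downarrow a$. So one relation holds on all of $(a,\infty)$. As $\psi\ne0$, we have $(v_1,v_2)\ne0$.

If $v_1=0$, then $\psi$ is an increasing exponential. This is impossible, because $\bbe\psi(V)=1$ and $V\notin\cL^{2s}$. So \eqref{eq:ode} reads $(x-t)\psi'=\mu\psi$, after renaming $\mu$.

For $x>\max\{a,t\}$ we get $\psi=A(x-t)^\mu$, with $A>0$ and $\mu\ge0$ by monotonicity. If $t>a$, then on $(a,t)$ we get $\psi=B(t-x)^\mu$ with $B\ge0$. If $\mu>0$, monotonicity forces $B=0$. If $\mu=0$, then $t>a$ and $B<A$, since $\psi$ is not constant. In all cases,
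\begin{equation}\label{eq:shape}
Q=A\,\psi_\sigma(V-t),\qquad\sigma>-1,\qquad t>a\ \text{ if }\ \sigma\le0.
\end{equation}
The shape $\sigma$ is determined by $\psi$. Also $\sigma<2s$, because $\bbe Q=1$ and $V\notin\cL^{2s}$.

For these $\psi$, the distributions $\psi$ and $\psi'$ are independent. So \eqref{eq:crit}, with $b$ as the only parameter, gives $k(\cD)\ge1$.

\medskip
\emph{Step 3: the shape is constant.} Let $V_\tau$, $\tau\in[0,1]$, be a segment in $\cC$, and put
$$\Gamma=\{(\tau,Q):Q\in\partial\cR(V_\tau)\}\subset[0,1]\times\cL^1.$$
Each such $Q$ is a nondecreasing function of $U$. By Helly's theorem and Lemma~\ref{lem:sub}(a), $\Gamma$ is compact. It projects onto $[0,1]$ with convex fibers, so it is connected.

The shape is continuous on $\Gamma$. To see this, take a convergent sequence in $\Gamma$, and let $\psi$ and $a$ belong to its limit. The corresponding functions $A_n\psi_{\sigma_n}(\,\cdot-t_n)$ converge to $\psi$ at its continuity points in $(a,\infty)$. Pass to any subsequence with $\sigma_n\to\sigma\in[-1,2s]$ and $t_n\to t\in[-\infty,\infty]$. If $t$ were infinite, $\psi$ would be constant. So $t$ is finite, $A_n$ converges to some $A$, and $\psi=A\psi_\sigma(\,\cdot-t)$ almost everywhere. Thus $\sigma$ is the shape of $\psi$.

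Suppose that the shape is not constant on $\Gamma$. Then all shapes in some open interval $I$ occur, where $I\subset(0,\infty)$ or $I\subset(-1,0)$. For $\sigma\in I$, take $V$ and $t$ as in \eqref{eq:shape}. For $\varepsilon\in(1,2)$, use \eqref{eq:score} with $b=\varepsilon-\lambda t$, so that $\lambda a+b=\varepsilon+\lambda(a-t)$.
\begin{itemize}
\item If $\sigma>0$, choose $\lambda>0$ with $\lambda|a-t|<1$, and put $a'=3$.
\item If $\sigma<0$, choose $\lambda=\varepsilon/(t-a)$, and put $a'=0$.
\end{itemize}
In both cases $0\le\lambda a+b\le a'$. So $\ell'\cdot\psi_\sigma(\ell-\varepsilon)$ is a score on $\{\ell>a'\}$ for all $(\varepsilon,\sigma)\in(1,2)\times I$. Up to nonzero factors, the function $\psi_\sigma(x-\varepsilon)$ and its derivatives in $\varepsilon$ and $\sigma$ are
$$(x-\varepsilon)^\sigma,\quad(x-\varepsilon)^{\sigma-1},\quad(x-\varepsilon)^\sigma\ln(x-\varepsilon)\qquad\text{if }\sigma>0,$$
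$$\psi_\sigma(x-\varepsilon),\quad\delta_\varepsilon,\quad\one_{\{x<\varepsilon\}}\qquad\text{if }\sigma<0,$$
where $\delta_\varepsilon$ is the point mass at $\varepsilon$. Each triple is linearly independent on $(a',\infty)$. By \eqref{eq:crit}, $k(\cD)\ge2$, a contradiction. As $\cC$ is convex, one shape $\sigma$ serves for all $V\in\cC$ and all $Q\in\partial\cR(V)$.

\medskip
\emph{Step 4: $\sigma\le0$ gives a band.} Put $\gamma=-\sigma$. By \eqref{eq:shape}, every subgradient at a point of $\cC$ is one of the variables $Q_\kappa$ in \eqref{eq:Qk}. The number $\kappa$ is continuous on each $\Gamma$, so the values that occur form an interval $J\subset(1,1/\gamma)$. This interval is bounded also for $\gamma=0$, because then $\norm{Q_\kappa}_{s'}=\kappa^{1/s}$.

All $Q_\kappa$ with $\kappa\in J$ belong to $\cQ$, and one of them is a maximizer for each $V\in\cC$. Hence $\cR(V)=\sup_{\kappa\in J}\bbe[Q_\kappa V]$ on $\cC$. This is the worst-case expectation over the band with $\kappa_-=\inf J$ and $\kappa_+=\sup J$. The band is convex and closed, so it equals $\cQ$.

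\medskip
\emph{Step 5: $\sigma>0$ gives a ball.} Put $r=\sigma+1$. As $\bbe[QV]<\infty$, every $V\in\cC$ lies in $\cL^r$. For each exponent above $s$, some member of $\cC$ lacks that moment. So $r\le s$.

For $c>1$, let $\cR_c$ be the risk \eqref{eq:ball}. For $V\in\cC$, the function $c\mapsto\cR_c(V)$ is concave, as a minimum of affine functions. It is strictly increasing, since the minimum is attained and $V$ is unbounded above.

Let $Q=A[V-t]_+^{r-1}\in\partial\cR(V)$, and put $c=\norm{Q}_{r'}>1$. For any likelihood ratio $\tilde Q$ with $\|\tilde Q\|_{r'}\le c$, H\"older's inequality gives
$$\bbe[\tilde QV]\le t+\bbe\big[\tilde Q\,[V-t]_+\big]\le t+c\norm{[V-t]_+}_r=\bbe[QV],$$
with equality only for $\tilde Q=Q$. Hence $\cR(V)=\cR_c(V)$, and $Q$ is the only subgradient of $\cR_c$ at $V$. By strict monotonicity, the equation $\cR(V)=\cR_c(V)$ determines $c$. For the same reason, its solution $c(\tau)$ along a segment $V_\tau$ in $\cC$ is continuous.

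Fix $\tau_0$, put $c_0=c(\tau_0)$, and let $Q\in\partial\cR(V_{\tau_0})$. A continuous convex function with a unique subgradient is G\^ateaux differentiable, so
$$\cR_{c_0}(V_\tau)=\bbe[QV_\tau]+o(|\tau-\tau_0|)\le\cR(V_\tau)+o(|\tau-\tau_0|).$$
If $c(\tau)<c_0$, then concavity in $c$ gives
$$(c_0-c(\tau))\,\big(\cR_{c_0+1}(V_\tau)-\cR_{c_0}(V_\tau)\big)\le\cR_{c_0}(V_\tau)-\cR_{c(\tau)}(V_\tau)\le o(|\tau-\tau_0|).$$
The second factor on the left is positive and continuous in $\tau$. Therefore
$$c(\tau)\ge c(\tau_0)-o(|\tau-\tau_0|)\qquad\text{at every }\tau_0.$$
A continuous function whose lower right Dini derivative is everywhere nonnegative is nondecreasing. Applying this in both directions shows that $c(\tau)$ is constant. Thus $\cR=\cR_c$ on $\cC$ for a single $c$, and $\cQ$ is the norm ball in (a).
\end{proof}

\end{document}
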